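# What the order of the pixels is worth: a second phase transition in multidimensional functional data classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional classifiers use the positions of the pixels of an image, whereas multivariate classifiers are unchanged when the pixels are permuted. We study what this difference is worth for $n$ smooth, noisy, $d$-dimensional images on a grid of $m$ pixels. The answer changes at $m=n^{d/2}$, up to logarithms. Below this point, every classifier is matched by one that is not given the positions, with polynomial computational overhead. Above it, for $d\ge2$, no such order-blind procedure can detect a smooth incompressible deformation of the grid. For twice differentiable 3D images, the worst-case cost of blindness jumps there from zero to the entire gap between perfect classification and guessing. We also find the minimax Kullback–Leibler rates on both sides when the class probabilities are compositional functions of Fourier scores. In that model the order has no value for curves. For images, refining the grid can make the best order-blind classifier worse by a power of $n$.

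## 1. Introduction

A standard argument for treating images as functional data is that vectorization discards their geometry. Wang and Cao [1] start from this argument in building their multiclass functional deep neural network (mfDNN) classifier. They note that multivariate methods are unaffected by permutations of the pixels, and they report that two such methods stop improving as the sampling frequency $m$ grows.

That comparison concerns particular procedures. Neighbouring pixels behave alike, so a classifier that is not told the order might infer it from the training images, as Le Roux et al. [2] observed experimentally. The underlying question is whether the order carries information that *no* multivariate method can recover.

The theory of discretely observed functional data takes the positions as known. It finds a transition from a sparse regime, where the risk falls with $m$, to a dense regime, where it levels off. See [3] for mean estimation, [4] for principal components, and [1, 5, 6] for classification. Ng [7] and Li, Zhang and Arora [8] prove lower bounds for algorithms that are invariant under rotations or permutations. Their inputs are unstructured vectors, which need not contain any information about the geometry. Seriation theory [9] studies the recovery of one-dimensional latent positions from affinities. To our knowledge, the cost of losing the order has not been determined for smooth images whose covariance reveals which pixels are close.

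We call a permutation-invariant classifier *blind*, and prove the following.

- If $m\lesssim(n/\log n)^{d/2}$, any classifier can be converted into a blind one with asymptotically the same error (Theorem 3.1).
- If $d\ge2$ and $m\ge(n\log^{10}n)^{d/2}$, smooth incompressible deformations are invisible to blind procedures (Theorem 3.2). For twice differentiable 3D images, there are then problems that are solved almost perfectly with the order and no better than by chance without it (Theorem 3.3).
- Consider a compositional model of the kind used in [1], with $r$-smooth images. The minimax risk is $n^{-\theta}+m^{-1}$. Blindness leaves it unchanged for $d=1$ and below the threshold. For $d\ge2$ above the threshold, it adds $n^{-(4r+d)/(4r+2d)}$, up to a logarithm (Theorem 3.4).

The mechanism is as follows. From $n$ images, a pixel can be located within about $n^{-1/2}$, but only in unknown curvilinear coordinates. If the grid spacing is larger than this, the lattice can be seen and used to straighten the coordinates. If it is smaller, the pixels look like a fluid of constant density. Constant density determines the coordinates on a circle, but in higher dimensions it leaves an infinite-dimensional family of deformations undetermined.

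The main technical step writes a divergence-free motion of the grid as a sum of local motions that preserve many moments. Moment matching for shuffled observations appears in [10]. Permutation mixtures are studied in [11], and recovery of a lattice from an infinite perturbed copy in [12]. We do not use results from these papers.

Section 2 describes the model and a blind classifier. Section 3 states the assumptions and theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1 $K$-class models for discretely observed images

Let $\mathbb T^d$ be $[0,1]^d$ with periodic boundary, and let $|s-t|$ be the Euclidean distance on it. The pair $(X,Y)$ consists of a random function on $\mathbb T^d$ and a label in $\{1,\dots,K\}$. Write $\pi_k(X)=\mathrm P(Y=k\mid X)$.

Let $\Lambda=h\mathbb Z^d/\mathbb Z^d$, where $1/h$ is an integer, and let $m=h^{-d}$. An image is observed as
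$$Z(s)=X(s)+\sigma\varepsilon(s),\qquad s\in\Lambda .$$
The $\varepsilon(s)$ are independent standard normal variables, independent of $(X,Y)$, and $\sigma>0$ is fixed and known.

A classifier, possibly randomized, receives independent copies $(Z_i,Y_i)$, $i\le n$, and a new image $Z$. It returns a label $\widehat G$ or a probability vector $\widehat\pi$. Under a law $P$ of $(X,Y)$, the respective risks are
$$\mathrm{err}_P(\widehat G)=\mathrm P(\widehat G\ne Y),\qquad \mathcal R_P(\widehat\pi)=\mathbb E\sum_{k=1}^K\pi_k(X)\log\frac{\pi_k(X)}{\widehat\pi_k}.$$

### 2.2 Blind classifiers

A classifier is **blind** if the distribution of its output is unchanged when one permutation of the pixels is applied to all training images and to the new image. Examples are penalized discriminant analysis, radial kernel machines, and fully connected networks trained on pixel vectors by gradient descent from an i.i.d. initialization. Convolutional networks are not blind. Neither is mfDNN as implemented in [1], where the inputs are tensor Fourier scores.

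A procedure that never refers to positions becomes blind if it first numbers the pixels in a uniformly random order. All our blind procedures begin this way. They then form the matrix
$$\widehat\Omega(j,j')=\frac1n\sum_{i=1}^nZ_i(j)Z_i(j')-\sigma^2\mathbf 1\{j=j'\},\tag{2.1}$$
whose $j$-th row is denoted by $\widehat\Omega_j$. Let $e_1,\dots,e_d$ be the coordinate vectors.

**Algorithm 1 (blind version of a classifier).** The input is a classifier $\widehat G$, $n$ training images and $n'$ validation images.

1. Compute (2.1) from the training images.
2. For every choice of $d+1$ pixels $\tau(0),\tau(e_1),\dots,\tau(e_d)$, extend $\tau$ to $\mathbf i\in\{0,\dots,1/h-1\}^d$ in order of increasing $|\mathbf i|_1$. To do so, choose $a,b$, possibly equal, with $\mathbf i-e_a-e_b\ge0$. Let $\tau(\mathbf i)$ be the pixel whose row is nearest in maximum norm to
$$\widehat\Omega_{\tau(\mathbf i-e_a)}+\widehat\Omega_{\tau(\mathbf i-e_b)}-\widehat\Omega_{\tau(\mathbf i-e_a-e_b)}.$$
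3. For each of these $m^{d+1}$ arrangements, place pixel $\tau(\mathbf i)$ at position $h\mathbf i$ in every image, and train $\widehat G$.
4. Return the arrangement and fitted rule with the smallest validation error.

When $m$ is below a fixed constant, Step 2 lists all $m!$ arrangements instead. For fixed $d$, the algorithm uses polynomially many operations and calls to $\widehat G$.

## 3. Theoretical properties

### 3.1 Functional data space

For $r=r_0+r_1$ with $r_0$ an integer and $r_1\in(0,1]$, let $\|f\|_{C^r}$ be the largest of the supremum norms of the derivatives of order at most $r_0$ and the $r_1$-Hölder constants of those of order $r_0$.

**Assumption 1 (Smooth images).** For some $r>1$, $\|X\|_{C^r}\le R$ almost surely.

**Assumption 2 (Distinguishable locations).** For some $c_0\in(0,1]$ and all $s,t\in\mathbb T^d$,
$$\mathbb E\{X(s)-X(t)\}^2\ge c_0^2|s-t|^2 .$$

Let $\mathcal P$ be the set of laws of $(X,Y)$ satisfying both assumptions.

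**Remark 1.** Neither Gaussianity nor stationarity of $X$ is required, and the labels are unrestricted. Assumption 2 excludes cases where blindness is trivially harmful, such as images made of identically distributed, independent bumps on disjoint cells. Our lower bounds therefore hold even though the covariance reveals which pixels are near each other.

For Kullback–Leibler rates we add the compositional structure of [13], applied to scores as in [1]. Let $\psi_1,\dots,\psi_J$ be fixed, distinct elements of the real tensor Fourier basis, with $\psi_1(s)=\sqrt2\cos2\pi s_1$. Put $\xi_j=\int X\psi_j\in[-R,R]$.

Let $\mathcal G$ consist of the functions $g_q\circ\cdots\circ g_0$, where $g_u:[-R,R]^{d_u}\to[-R,R]^{d_{u+1}}$, $d_0=J$ and $d_{q+1}=1$. Each component of $g_u$ depends on at most $t_u$ arguments and has $C^{\beta_u}$ norm at most $R$, with $\beta_u\ge1$. Define
$$\theta=\min_u\frac{2\beta_u}{2\beta_u+t_u},\qquad \gamma=\frac{4r+d}{4r+2d}.$$
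We suppose that $t_u\le\min(d_0,\dots,d_u)$ for some $u$ attaining the minimum.

**Assumption 3 (Class probabilities).** For every $k$, $\pi_k(X)=g^{(k)}(\xi_1,\dots,\xi_J)$. Here $g^{(k)}\in\mathcal G$, $\sum_kg^{(k)}=1$, and $g^{(k)}\ge\pi_0$ for a fixed $\pi_0\in(0,1/(2K)]$.

Let $\mathcal H\subset\mathcal P$ be the laws that also satisfy Assumption 3. Throughout, $R$ exceeds a constant determined by $d$, $r$ and $\psi_1,\dots,\psi_J$. The letters $c,C$ denote positive constants that depend only on the fixed parameters, and $n$ is sufficiently large.

### 3.2 Misclassification risk

#### 3.2.1 Grids below the threshold

**Theorem 3.1.** *Suppose that $m\le c(n/\log n)^{d/2}$. Let $\widehat G$ be any classifier trained on $n$ images, and let $\widetilde G$ be its blind version from Algorithm 1. For every $P\in\mathcal P$,*
$$\mathrm{err}_P(\widetilde G)\le\mathrm{err}_P(\widehat G)+C\sqrt{\frac{\log(2m)}{n'}}+\frac1n .$$

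Thus any $n'\gg\log(2m)$ additional labelled images make up for the loss of the order.

#### 3.2.2 Grids above the threshold

Let $d\ge2$. A smooth function $H$ on $\mathbb T^d$ defines the divergence-free field $v=(\partial_2H,-\partial_1H,0,\dots,0)$, with flow $(T_t)$. In the next theorem, $F(s)$ should be read as the vector of values of all the images at $s$.

**Theorem 3.2.** *Let $F:\mathbb T^d\to\mathbb R^p$ be smooth, let $|H|\le1$, and let $A\ge1$. Suppose that for all $t\in[0,1]$ and all multi-indices of order $|\alpha|=j\ge1$,*
$$|\partial^\alpha(F\circ T_t)|\le\sigma(Aj^2)^j,\qquad|\partial^\alpha H|\le(Aj^2)^j .$$
*Let $\varepsilon_s$, $s\in\Lambda$, be independent $N(0,I_p)$ vectors. Then for every permutation-invariant measurable $\Psi:(\mathbb R^p)^\Lambda\to[0,1]$ and every integer $\ell\ge2$,*
$$\Big|\mathbb E\Psi\big((F(T_1s)+\sigma\varepsilon_s)_s\big)-\mathbb E\Psi\big((F(s)+\sigma\varepsilon_s)_s\big)\Big|\le m^2\big(CAh\ell^{9/2}\big)^\ell ,$$
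*where $C$ is an absolute constant.*

For $n$ images, $A$ is typically of order $\sqrt n$. With $\ell\approx\log n$, the bound is then smaller than every power of $1/n$ once $m\ge(n\log^{10}n)^{d/2}$. The deformation need not be small, and it need not map the grid to itself.

**Theorem 3.3.** *Let $d\ge2$ and $m\ge(n\log^{10}n)^{\max(d/2,\,2r/d)}$. There are a set $\mathcal P_n\subset\mathcal P$ and a classifier $\widehat G$ trained on $n$ images such that*
$$\sup_{P\in\mathcal P_n}\mathrm{err}_P(\widehat G)\le\frac Cn,$$
*while every blind classifier $\widetilde G$ trained on $2n$ images satisfies*
$$\sup_{P\in\mathcal P_n}\mathrm{err}_P(\widetilde G)\ge1-\frac1K-\frac C{\log n}.$$

**Remark 2.** If $4r\le d^2$, for instance if $d=3$ and $r=2$, the conditions of Theorems 3.1 and 3.3 meet up to logarithms. The worst-case cost of blindness then passes from $0$ to $1-1/K$ at $m=n^{d/2}$.

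### 3.3 Convergence of the Kullback–Leibler risk

Let $\mathcal R_{n,m}=\inf_{\widehat\pi}\sup_{P\in\mathcal H}\mathcal R_P(\widehat\pi)$. Define $\mathcal R^{\rm blind}_{n,m}$ in the same way, with the infimum restricted to blind classifiers.

**Theorem 3.4.** *Let $r\ge d/2$, and suppose that $m$ is at most a fixed power of $n$.*

*(a) $\mathcal R_{n,m}\asymp n^{-\theta}+m^{-1}$.*

*(b) If $d=1$, or if $m\le c(n/\log n)^{d/2}$, then $\mathcal R^{\rm blind}_{n,m}\asymp n^{-\theta}+m^{-1}$.*

*(c) If $d\ge2$ and $m\ge(n\log^{10}n)^{d/2}$, then*
$$c\big(n^{-\theta}+n^{-\gamma}\big)\le\mathcal R^{\rm blind}_{n,m}\le C\big\{n^{-\theta}+(\log n/n)^\gamma\big\}.$$
*The lower bound $cn^{-\gamma}$ holds even when the class probabilities are known affine functions of $\xi_1$.*

**Remark 3.** Part (a) is a benchmark, with the familiar transition at $m\asymp n^\theta$. Parts (b) and (c) show a second transition, in the opposite direction. When $d\ge2$ and $\theta>\gamma$, the blind risk falls to $n^{-\theta}$, stays there, and then *rises* to about $n^{-\gamma}$. This happens even along nested grids. The fine data contain the coarse data, but a blind classifier cannot tell which pixels form the coarse grid.

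## 4. Examples

### 4.1 Independent scores

Let $X=\sum_j\xi_j\psi_j$, summed over the whole Fourier basis, with scores that are independent given the class. Suppose that $|\xi_j|\le b_j$ and $\sum_jb_j\|\psi_j\|_{C^r}\le R$. Then Assumption 1 holds.

If the scores of $\sqrt2\cos2\pi s_a$ and $\sqrt2\sin2\pi s_a$, $a\le d$, have within-class variance at least $\lambda>0$, then
$$\mathbb E\{X(s)-X(t)\}^2\ge8\lambda\sum_a\sin^2\pi(s_a-t_a)\ge32\lambda|s-t|^2 .$$
This is Assumption 2.

Suppose also that all classes have positive probability and differ only in $J$ scores, whose log density ratios are $\beta$-Hölder with $\beta\ge1$. Then $\pi$ is the softmax of additive functions, and Assumption 3 holds for suitable $R$ and $\pi_0$ with $\theta=2\beta/(2\beta+1)$. In the corresponding class $\mathcal H$, the order improves the exponent on very fine grids exactly when $d\ge2$ and $\beta>2r/d+1/2$.

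### 4.2 Three-dimensional scans

Take $d=3$, $r=2$ and $\beta=4$ above. Up to logarithms, the minimax risks are:

| Sampling frequency | With the order | Blind |
|---|---|---|
| $m\le n^{8/9}$ | $m^{-1}$ | $m^{-1}$ |
| $n^{8/9}\le m\ll n^{3/2}$ | $n^{-8/9}$ | $n^{-8/9}$ |
| $m\gg n^{3/2}$ | $n^{-8/9}$ | $n^{-11/14}$ |

If constants and logarithms are ignored, the two applications in [1] lie on opposite sides of the threshold. The digits have $d=2$, $m=784$ and $n=60{,}000$. The brain scans have $d=3$, $m=510{,}340$ and only $225$ subjects.

## 5. Summary

Up to about $n^{d/2}$ pixels, the advantage of a functional classifier over multivariate ones can be removed by a polynomial-time reduction. Beyond that point, in two or more dimensions, part of the geometry cannot be recovered from the images and must be learned from the labels.

Our results assume a periodic domain, bounded images and Gaussian measurement error. Logarithmic gaps remain in the threshold and in Theorem 3.4(c), and the estimators of Theorem 3.4 are not computationally efficient. When $4r>d^2$, we have not determined the worst-case misclassification cost over $\mathcal P$ between $m=n^{d/2}$ and $m=n^{2r/d}$.

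## Appendix

### A.1 The rows of the second moment kernel

In the analysis we index pixels by their true positions. The blind procedures do not use these indices.

Let $\Omega(s,t)=\mathbb EX(s)X(t)$. The products in (2.1) are uniformly sub-exponential. If $m$ is at most a power of $n$, Bernstein's inequality and a union bound show that the event
$$\mathcal E=\Big\{\max_{s,t\in\Lambda}|\widehat\Omega(s,t)-\Omega(s,t)|\le\eta\Big\},\qquad\eta=C\sqrt{\log n/n},$$
has probability at least $1-1/n$.

**Lemma A.1.** *There are $\delta_0,c_1,C_1>0$ such that, for every $\delta_0$-dense set $\mathcal T\subset\mathbb T^d$ and all $s,s'$,*
$$c_1|s-s'|\le\sup_{t\in\mathcal T}|\Omega(s,t)-\Omega(s',t)|\le C_1|s-s'| .$$

*Proof.* For $s\ne s'$, let $f(t)=\mathbb E[\{X(s)-X(s')\}X(t)]/|s-s'|$. Assumption 1 gives $\|f\|_{C^r}\le\sqrt dR^2$, which proves the upper bound.

Assumption 2 gives $f(s)-f(s')\ge c_0^2|s-s'|$. Hence, at some point, the derivative of $f$ in some unit direction is at least $c_0^2$. Since $r>1$, it stays above $c_0^2/2$ along a segment of fixed length $l>0$ in that direction. Thus $\|f\|_\infty\ge c_0^2l/4$. As $f$ is uniformly Lipschitz, $\sup_{\mathcal T}|f|\ge c_0^2l/8$ when $\delta_0$ is small. ∎

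### A.2 Proof of Theorem 3.1

We show that on $\mathcal E$ the true arrangement is one of the candidates. For bounded $m$ all arrangements are listed, so we may assume that $h$ is small. Then Lemma A.1 applies with $\mathcal T=\Lambda$.

Start Step 2 from the pixels at $0,he_1,\dots,he_d$, and suppose that all positions preceding $s=h\mathbf i$ have been filled correctly. By Assumption 1,
$$\|\Omega(s,\cdot)-\Omega(s-he_a,\cdot)-\Omega(s-he_b,\cdot)+\Omega(s-he_a-he_b,\cdot)\|_\infty\le Ch^{r\wedge2}.$$
So the row of pixel $s$ is within $\delta=Ch^{r\wedge2}+4\eta$ of the target in Step 2. By Lemma A.1, every other row is at distance at least $c_1h-\delta$ from it. The condition on $m$, with $c$ small, gives $2\delta<c_1h$. Pixel $s$ is therefore selected, and the claim follows by induction.

Consequently, on $\mathcal E$, one of the fitted rules is $\widehat G$ applied to the correctly ordered images. Condition on the training sample and the fitted rules. Hoeffding's inequality shows that selection among $Cm^{d+1}$ rules adds at most $C\sqrt{\log(2m)/n'}$ to the expected error. The complement of $\mathcal E$ adds at most $1/n$. ∎

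### A.3 Proof of Theorem 3.2

By rescaling, take $\sigma=1$. We may assume $Ah\ell^{9/2}<1$, since otherwise the bound is trivial. In particular $\ell h<1$ and $A\le1/h$. We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$.

Fix $t\in[0,1]$. For a configuration $\mathbf y=(y_s)_{s\in\Lambda}$ of points, define
$$Q(\mathbf y)=\mathbb E\Psi\big((F(T_ty_s)+\varepsilon_s)_s\big).$$
This function is symmetric in the points. For a displacement field $u:\Lambda\to\mathbb R^d$, put
$$\mathcal Du=\sum_{s\in\Lambda}u(s)\cdot\nabla_{y_s}Q,$$
evaluated at the grid configuration $y_s=s$. Since $T_{t+t'}=T_t\circ T_{t'}$,
$$\frac{d}{dt}\,\mathbb E\Psi\big((F(T_ts)+\varepsilon_s)_s\big)=\mathcal Dv .$$
It suffices to bound $|\mathcal Dv|$ uniformly in $t$.

*Step 1: derivatives of $Q$.* Let $\Gamma(z)=\mathbb E\Psi(z+\varepsilon)$. Write the standard Gaussian density as a convolution of $k$ Gaussian densities with covariance $I/k$, and put one derivative on each factor. This gives
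$$|D^k\Gamma[z_1,\dots,z_k]|\le k^{k/2}\prod_i|z_i| .$$
Now $Q$ is the composition of $\Gamma$ with $\mathbf y\mapsto(F(T_ty_s))_s$. Each partial derivative of order $i$ of the latter map has Euclidean norm at most $(Ai^2)^i$.

By Faà di Bruno's formula, a partial derivative of $Q$ of order $j$ is a sum over at most $j^j$ set partitions. Each term is at most $j^{j/2}(Aj^2)^j$. Therefore
$$|\partial^\alpha Q|\le(Aj^{7/2})^j\qquad\text{for }|\alpha|=j\ge1.\tag{A.1}$$

*Step 2: local motions that preserve moments.* Let $\Delta$ be the forward difference operator. Newton's formula $f'(0)=\sum_{k=1}^\ell(-1)^{k-1}\Delta^kf(0)/k$ is exact for polynomials of degree at most $\ell$. Write its right side as $\sum_{i=0}^\ell w_if(i)$. Then $\sum_i|w_i|\le2^{\ell+1}$.

For $x\in\Lambda$, define
$$u^x(s)=\sum_{i=0}^\ell w_i\big(e_1\mathbf 1\{s=x+ihe_2\}-e_2\mathbf 1\{s=x+ihe_1\}\big).$$
This field is supported on the set $S$ of the $2\ell+1$ points $x+ihe_1$, $x+ihe_2$, which we lift to $\mathbb R^d$ as written. For every polynomial $f$ on $\mathbb R^d$ of degree at most $\ell$,
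$$\sum_{s\in S}u^x(s)\cdot\nabla f(s)=h\,\partial_2\partial_1f(x)-h\,\partial_1\partial_2f(x)=0.\tag{A.2}$$

Freeze the points outside $S$. Let $Q_\ell$ be the Taylor polynomial of degree $\ell$ of $Q$ in $(y_s)_{s\in S}$, taken at the configuration where all these points equal $x$. Then $Q_\ell$ is symmetric in these points.

Every symmetric polynomial of degree at most $\ell$ is a polynomial in the power sums $\sum_{s\in S}f(y_s)$ with $\deg f\le\ell$. Indeed, it is a linear combination of sums $\sum f_1(y_{s_1})\cdots f_k(y_{s_k})$ over distinct indices, with monomials $f_i$. Such a sum is the product of $k$ power sums minus sums of the same type with fewer indices, so the assertion follows by induction on $k$.

By (A.2) and the chain rule, the derivative of $Q_\ell$ in direction $u^x$ vanishes at the grid configuration. That configuration is within $\ell_1$ distance $2\ell^2h$ of the expansion point. Apply Taylor's theorem to the first derivatives of $Q$, and use (A.1):
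$$|\mathcal Du^x|\le2^{\ell+2}\{A(\ell+1)^{7/2}\}^{\ell+1}\frac{(2\ell^2h)^\ell}{\ell!}\le A(CAh\ell^{9/2})^\ell.\tag{A.3}$$

*Step 3: assembling the flow.* We have
$$\sum_{x\in\Lambda}H(x)u^x(s)=e_1\sum_iw_iH(s-ihe_2)-e_2\sum_iw_iH(s-ihe_1).$$
The right side is a finite difference approximation of $-hv(s)$. Thus
$$v=-h^{-1}\sum_{x\in\Lambda}H(x)u^x+u^*\quad\text{on }\Lambda .$$
By Taylor's theorem, each of the two nonzero components of $u^*$ is bounded by
$$h^{-1}2^{\ell+1}\{A(\ell+1)^2\}^{\ell+1}\frac{(\ell h)^{\ell+1}}{(\ell+1)!}\le A(CAh\ell^2)^\ell .$$
Use (A.3) for the fields $u^x$, and (A.1) with $j=1$ for $u^*$. This gives
$$|\mathcal Dv|\le(mh^{-1}A+2mA^2)(CAh\ell^{9/2})^\ell .$$
Since $A\le h^{-1}$ and $h^{-2}\le m$, the first factor is at most $3m^2$. Integrate over $t$ and enlarge $C$. ∎

### A.4 A family of invisible deformations

Call a family of smooth functions *Gevrey bounded* if $|\partial^\alpha f|\le C^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$, with one constant $C$. On compact sets this property is preserved by differentiation, products and composition, and nonzero compactly supported functions with this property exist [14, Section 1.4].

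Fix such a function $\chi$ on $\mathbb R$, supported in $[1/32,1/16]$. With $\nabla^2$ denoting the Laplacian, put
$$H_0(y)=(\nabla^2)^{\lceil r\rceil}\{\chi(|y|^2)\},\qquad v_0=(\partial_2H_0,-\partial_1H_0,0,\dots,0),\qquad\phi=\partial_2H_0 .$$
These functions are nonzero and supported in $\{|y|\le1/4\}$. They are orthogonal to all polynomials of degree less than $2\lceil r\rceil$.

We can write $H_0(y)=\Theta(|y|^2)$ with $\Theta$ Gevrey bounded. The flow $S_t$ of $v_0$ rotates $(y_1,y_2)$ through the angle $-2t\Theta'(|y|^2)$. It preserves volume, and $\{S_t:|t|\le1\}$ is Gevrey bounded on $[-1/2,1/2]^d$.

For large $N$, divide $\mathbb T^d$ into cubic cells centred at $\nu/N$, where $\nu\in\{0,\dots,N-1\}^d$. Let $\kappa=N^{1-r}$. For $\omega\in[0,1]^{N^d}$, define
$$T^\omega(s)=\frac{\nu+S_{\kappa\omega_\nu}(Ns-\nu)}N\qquad\text{on cell }\nu .$$
Then $t\mapsto T^{t\omega}$ is the flow associated with $H=\kappa N^{-2}\sum_\nu\omega_\nu H_0(N\cdot-\nu)$. Moreover,
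$$|\partial^\alpha(T^\omega-\mathrm{id})|\le C_\alpha N^{|\alpha|-r},\tag{A.4}$$
and the same bound holds for the inverse map.

We apply these maps to *templates* of the form
$$W(s)=\sum_{a=1}^d\big(\zeta_a\cos2\pi s_a+\zeta_a'\sin2\pi s_a+\zeta_a''\cos4\pi s_a\big)+N^{-r}\sum_\nu\rho_\nu\phi(Ns-\nu),\tag{A.5}$$
with all coefficients in $[-1,1]$.

**Lemma A.2.** *(i) Suppose that the $\zeta_a,\zeta'_a$ are independent uniform signs, independent of the other coefficients. Then $X=W\circ T^\omega$ satisfies Assumptions 1 and 2.*

*(ii) Suppose that $N\le n$ and $(\sqrt n\vee N)h\le\log^{-5}n$. Let $F$ be a vector of at most $2n+1$ templates. Then the left side of the inequality in Theorem 3.2, with $T_1=T^\omega$, is at most $n^{-2}$.*

*Proof.* (i) Both $W$ and $T^\omega-\mathrm{id}$ are bounded in $C^r$ by constants depending only on $d$ and $r$. Since $r>1$, so is $X$. By (A.4), the inverse of $T^\omega$ is $2$-Lipschitz for large $N$. Hence
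$$\mathbb E\{X(s)-X(t)\}^2\ge16|T^\omega s-T^\omega t|^2\ge4|s-t|^2 .$$

(ii) The functions $y\mapsto N\{W((\nu+y)/N)-W(\nu/N)\}$ are Gevrey bounded on $[-1/2,1/2]^d$, uniformly in $N$, $\nu$ and $W$. Compose them with $S_{t\kappa\omega_\nu}$ and rescale. For $|\alpha|=j\ge1$ this gives
$$|\partial^\alpha(W\circ T^{t\omega})|\le N^{j-1}(Cj^2)^j .$$
Likewise $|\partial^\alpha H|\le(CNj^2)^j$ and $|H|\le1$. So Theorem 3.2 applies with $A=C(\sqrt n\vee N)$.

Take $\ell=\lceil\log n\rceil>2d$. The resulting bound $h^{-2d}(CAh\ell^{9/2})^\ell$ increases with $h$. At the largest permitted $h$, it is at most
$$(n\log^5n)^{2d}\big(C/\sqrt{\log n}\big)^{\log n}\le n^{-2}.\qquad∎$$

We use part (ii) as follows. Condition on all templates and labels, including those of the new image. The loss of a blind classifier, if it lies in $[0,1]$ and is averaged over the classifier's randomization, is then an admissible function $\Psi$. Hence **replacing every image $W_i\circ T^\omega$ by $W_i$, while keeping the labels and the target, changes the risk by at most $n^{-2}$.**

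### A.5 Proof of Theorem 3.3

Let $N=\lceil(n\log n)^{1/d}\rceil$. The hypothesis on $m$ implies
$$(\sqrt n\vee N)h\le\log^{-5}n,\qquad nmN^{-d-2r}\ge c\log^8n .\tag{A.6}$$
For the first inequality, note that $N\le\sqrt n$ when $d\ge3$, and that $h\le n^{-r/2}$ with $r>1$ when $d=2$.

Let $U$ be uniform on $\{0,\dots,N-1\}^d$. In (A.5), take independent uniform signs $\zeta_a,\zeta_a'$, and set $\zeta_a''=U_a/N$ and $\rho_\nu=0$. For $\omega\in\{1/K,2/K,\dots,1\}^{N^d}$, let $P_\omega$ be the law of
$$X=W\circ T^\omega,\qquad Y=K\omega_U .$$
These laws form $\mathcal P_n$. They belong to $\mathcal P$ by Lemma A.2(i).

*Blind classifiers.* Draw $\omega$ uniformly and make the replacement allowed by Lemma A.2(ii). The data then depend on $\omega$ only through the training labels. With probability at least $1-2n/N^d$, the index $U$ of the new image differs from all training indices. In that case its label is uniform given the data. The average error is therefore at least $(1-1/K)(1-2/\log n)-n^{-2}$.

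*A classifier that uses the order.* The $3d$ trigonometric functions in (A.5) are orthogonal on $\Lambda$. The corresponding discrete Fourier coefficients of an image equal the coefficients of its template, up to a bias $O(N^{-r})$ and Gaussian noise of variance $2\sigma^2/m$.

The possible values of each coefficient are at least $1/N$ apart. Also $N^{-r}=o(1/N)$ and $m/N^2\ge\log^{10}n$. Rounding therefore recovers all $n+1$ templates with probability at least $1-1/n$.

The second moment matrix of the $3d$ coefficients has its smallest eigenvalue bounded away from zero. By Hoeffding's inequality, the same holds for its empirical version with probability at least $1-Ce^{-cn}$. On that event,
$$\sum_{i\le n}\{W_i(s)-W_i(t)\}^2\ge cn|s-t|^2\qquad\text{for all }s,t .$$

Estimate each $\omega_\nu$ by least squares over its $K$ possible values, using the training pixels in cell $\nu$. We may analyse this step with the true templates, since they coincide with the recovered ones on the event above.

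Two different values of $\omega_\nu$ send $s$ to points at least $cN^{-r}$ apart whenever $Ns-\nu$ lies in a fixed closed ball on which $v_0\ne0$. There are at least $cmN^{-d}$ such pixels. The competing mean vectors thus have squared distance at least $cnmN^{-d-2r}$.

By (A.6) and a Gaussian tail bound, all of $\omega$ is recovered except with probability $KN^d\exp(-c\log^8n)$. Predicting $K\widehat\omega_{\widehat U}$ therefore has error at most $C/n$. ∎

### A.6 Upper bounds in Theorem 3.4

We may assume that $m$ exceeds a fixed constant, since the constant prediction $1/K$ has bounded risk. For $b,b'\in\mathbb R^\Lambda$, write $\langle b,b'\rangle=m^{-1}\sum_sb(s)b'(s)$, with norm $\|\cdot\|$. Let $\Sigma$ be the matrix $(\Omega(s,t)/m)_{s,t\in\Lambda}$, so that $\langle b,\Sigma b\rangle=\mathbb E\langle b,X\rangle^2$.

The grid average is exact for trigonometric polynomials of degree less than $1/h$ in each variable. By Jackson's theorem, $|\langle\psi_j,X\rangle-\xi_j|\le Ch^r\le Cm^{-1/2}$. Consequently, for $\|b\|\le C$,
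$$\mathbb E(\langle b,Z\rangle-\xi_j)^2\le2\langle b-\psi_j,\Sigma(b-\psi_j)\rangle+C/m.\tag{A.7}$$

*Reduction to a list of weight vectors.* Compute $\widehat\Omega$ from half of the sample. Suppose that we can build from it a finite set $\mathcal B\subset\mathbb R^\Lambda$ with the following properties on $\mathcal E$. First, $\log|\mathcal B|\le M$. Second, for each $j\le J$, some $b\in\mathcal B$ satisfies
$$\|b\|\le C,\qquad\langle b-\psi_j,\Sigma(b-\psi_j)\rangle\le\delta^2 .$$

The maps $g=(g^{(k)})_k$ allowed by Assumption 3 are uniformly Lipschitz. The entropy bound for Hölder balls, applied to each component, gives an $n^{-\theta/2}$-net of these maps in supremum norm with log cardinality at most $Cn^{1-\theta}$. We choose the net inside the class.

On the other half of the sample, minimize the cross-entropy over the rules
$$f(Z)=g(\langle b_1,Z\rangle,\dots,\langle b_J,Z\rangle),$$
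with $g$ in the net, $b_j\in\mathcal B$, and the arguments clipped to $[-R,R]$.

The excess loss $L_f=\log\{\pi_Y(X)/f_Y(Z)\}$ is bounded by $\log(1/\pi_0)$ in absolute value. Its mean is the Kullback–Leibler risk of $f$, and Pinsker's inequality gives $\mathbb EL_f^2\le C\,\mathbb EL_f$. By Bernstein's inequality and a union bound, the expected risk of the minimizer is at most a constant times the smallest risk, plus $C(M+n^{1-\theta})/n$. Combining this with (A.7), and adding $C/n$ for the complement of $\mathcal E$, yields
$$\mathcal R_P(\widehat\pi)\le C\big(n^{-\theta}+m^{-1}+\delta^2+M/n\big).\tag{A.8}$$
This classifier is blind whenever $\mathcal B$ is built without the positions.

*Part (a).* Take $\mathcal B=\{\psi_1,\dots,\psi_J\}$, restricted to $\Lambda$.

*Part (b) for $m\le c(n/\log n)^{d/2}$.* List these vectors under every bijective arrangement produced by Step 2 of Algorithm 1. By Section A.2, $\delta=0$ and $M\le C\log n$. Since $\theta<1$, (A.8) gives the claim.

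*Part (b) for $d=1$.* We measure distances by counting pixels. Put $\delta_1=h+\eta$ and $\widehat\rho(s,t)=\|\widehat\Omega_s-\widehat\Omega_t\|_\infty$. On $\mathcal E$, Lemma A.1 gives
$$c_1|s-t|-2\eta\le\widehat\rho(s,t)\le C_1|s-t|+2\eta .$$
Join two pixels if $\widehat\rho\le(C_1+2)\delta_1$. Consecutive pixels are then joined, and every edge has true length at most $C_2\delta_1$.

Given $s$ and $t$, delete all pixels within $\widehat\rho$-distance $(C_1C_2+2)\delta_1$ of either. This removes every pixel within true distance $C_2\delta_1$ of $s$ or $t$, and none beyond true distance $C_3\delta_1$. No remaining edge joins the two arcs between $s$ and $t$. Within each arc, the pixels farther than $C_3\delta_1$ from its ends remain connected.

The largest component therefore has $m\{1-|s-t|+O(\delta_1)\}$ pixels. This provides an estimate $\widehat d(s,t)=|s-t|+O(\delta_1)$, uniformly in $s,t$.

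Let $o$ be the pixel at $0$, and let $o'$ be a pixel nearest to $1/4$. Then
$$\big(\cos2\pi\widehat d(s,o),\ \cos2\pi\widehat d(s,o')\big)=(\cos2\pi s,\ \sin2\pi s)+O(\delta_1).$$
Each $\psi_j$ is a fixed polynomial in $(\cos2\pi s,\sin2\pi s)$. Apply these polynomials to the left side, for all $m^2$ choices of $(o,o')$. The resulting list has $M\le C\log n$ and $\delta^2\le C(m^{-2}+\log n/n)$, so (A.8) gives the claim.

*Part (c).* Let $N=\lceil\eta^{-1/(2r+d)}\rceil$. We build two subspaces of dimension $O(N^d)$. The first approximates $\psi_j$, and the second makes the remaining error nearly orthogonal to the images.

Fix a constant $J_0$ such that $\Lambda$ contains a $\delta_0$-dense set of $J_0$ points. For each set $\mathcal T$ of $J_0$ pixels, put
$$\Phi(s)=(\Omega(s,t))_{t\in\mathcal T},\qquad\widehat\Phi(s)=(\widehat\Omega(s,t))_{t\in\mathcal T}.$$
Partition $\mathbb R^{J_0}$ into cubes of side $1/N$. Let $V_{\mathcal T}$ consist of the vectors $(f(\widehat\Phi(s)))_{s\in\Lambda}$, where $f$ is a polynomial of degree at most $r$ on each cube. Since $\Phi$ is Lipschitz and $\eta\le1/N$, at most $CN^d$ cubes are occupied on $\mathcal E$. Thus $\dim V_{\mathcal T}\le CN^d$.

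Suppose that $\mathcal T$ is $\delta_0$-dense, and fix a pixel $s_0$. By Lemma A.1, $D\Phi(s_0)$ has a left inverse $L$ of bounded norm. By the inverse function theorem, $L\Phi$ is a diffeomorphism on a ball of fixed radius about $s_0$, and its inverse is bounded in $C^r$. Taylor expansion of $\psi_j\circ(L\Phi)^{-1}$ gives a polynomial $f$ of degree at most $r$, with bounded coefficients, such that on this ball
$$|\psi_j(s)-f(\Phi(s))|\le C|s-s_0|^r .$$
By Lemma A.1 again, pixels in the same cube are within $C/N$ of each other. Choosing one $s_0$ in each occupied cube, we obtain
$$\mathrm{dist}(\psi_j,V_{\mathcal T})\le C(N^{-r}+\eta)\le CN^{-r}.\tag{A.9}$$

Next let $D=(2N+1)^d$, and let $V_0$ be spanned by the $2D$ leading eigenvectors of $\widehat\Sigma=\widehat\Omega/m$. By Jackson's theorem, $X$ is uniformly within $CN^{-r}$ of a fixed $D$-dimensional space. Hence the eigenvalues of $\Sigma$ satisfy $\sum_{i>D}\lambda_i\le CN^{-2r}$, and so
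$$\lambda_{2D}\le CN^{-2r-d}\le C\eta .$$
On $\mathcal E$ we have $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\eta$. Weyl's inequality then gives
$$\langle u,\Sigma u\rangle\le(\lambda_{2D}+2\eta)\|u\|^2\le C\eta\|u\|^2\qquad\text{for }u\perp V_0.\tag{A.10}$$

Let $b$ be the orthogonal projection of $\psi_j$ onto $V_{\mathcal T}+V_0$. Then $\|b\|\le C$. By (A.9) and (A.10),
$$\langle b-\psi_j,\Sigma(b-\psi_j)\rangle\le C\eta N^{-2r}\le C\eta^{2\gamma}.$$
Take for $\mathcal B$ the union, over all $\mathcal T$, of $1/n$-nets of the ball of radius $C$ in $V_{\mathcal T}+V_0$. Then $\delta^2\le C\eta^{2\gamma}$ and $M/n\le CN^d\log n/n\le C\eta^{2\gamma}$. Since $m\ge n$, (A.8) gives the upper bound in (c). ∎

### A.7 Lower bounds in Theorem 3.4

By Pinsker's inequality, it suffices to bound $\mathbb E(\widehat\pi_1-\pi_1)^2$ from below. In each construction,
$$\pi_1=1/K+f,\qquad\pi_2=1/K-f,\qquad\pi_k=1/K\ \ (k>2),$$
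with $|f|\le1/(4K)$. We use the two-point and Assouad bounds in their Kullback–Leibler form [15, Theorems 2.2 and 2.12].

*The term $n^{-\theta}$.* Give independent uniform coefficients on $[-1,1]$ to $\psi_1,\dots,\psi_J$ and to the $2d$ basis functions of Section 4.1. Then Assumptions 1 and 2 hold.

Let $u$ be the layer singled out in the definition of $\theta$. Taking coordinate projections in the other layers shows that $f$ may be any function of $\xi_1,\dots,\xi_{t_u}$ with $C^{\beta_u}$ norm at most $1/(4K)$. Apply Assouad's lemma to bumps of width $w=n^{-1/(2\beta_u+t_u)}$ and height $cw^{\beta_u}$. This gives the classical bound $cn^{-\theta}$, even if the scores are observed.

*The term $m^{-1}$.* Take $f=\xi_1/(4KR)$. Let $W_0=\sum_a(\zeta_a\cos2\pi s_a+\zeta_a'\sin2\pi s_a)$ and $X=W_0+m^{-1/2}\zeta\psi_1$, with all signs independent and uniform.

Given $W_0$, the two laws of the new image corresponding to $\zeta=\pm1$ have divergence at most $4/\sigma^2$. Their values of $\pi_1$ differ by $cm^{-1/2}$, and the training data are independent of the new image. The two-point bound gives $c/m$.

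These two bounds apply to all classifiers, which completes (a) and (b).

*The term $n^{-\gamma}$ in (c).* Let $N=\lceil n^{1/(4r+2d)}\rceil$. In (A.5), take $\zeta''_a=0$ and let all other coefficients be independent uniform signs. For $\omega\in\{0,1\}^{N^d}$, let $X=W\circ T^\omega$ and $f=\xi_1/(4KR)$. These laws belong to $\mathcal H$.

Since $N\le\sqrt n$, Lemma A.2(ii) applies. At a cost of $n^{-2}$, we may therefore suppose that the classifier sees only the training labels and the templates. The law of the templates does not depend on $\omega$.

We now compute how the score depends on $\omega$. On cell $\nu$, put $a(y)=W_0((\nu+y)/N)$ and $b(y)=\psi_1((\nu+y)/N)$. With integrals over $[-1/2,1/2]^d$, define
$$I_\nu(t)=\int a(S_ty)\,b(y)\,dy,\qquad I^*_\nu(t)=N^{-r}\int\phi(S_ty)\,b(y)\,dy .$$
Then
$$\xi_1=N^{-d}\sum_\nu\big\{I_\nu(\kappa\omega_\nu)+\rho_\nu I^*_\nu(\kappa\omega_\nu)\big\}.\tag{A.11}$$

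Because $S_t$ preserves volume, $I_\nu'(t)=\int(v_0\cdot\nabla a)(y)\,b(S_{-t}y)\,dy$. The gradients of $a$ and $b$ are $O(1/N)$, so $|I_\nu'(t)-I_\nu'(0)|\le C|t|N^{-2}$. The vanishing moments of $v_0$, applied to a Taylor expansion of $b\nabla a$, give $|I_\nu'(0)|\le CN^{-1-2\lceil r\rceil}$. As $\kappa/N=N^{-r}$, it follows that
$$|I_\nu(\kappa)-I_\nu(0)|\le CN^{-2r}.\tag{A.12}$$

The function $b$ depends only on $y_1$, and the first component of $v_0$ is $\phi$. Therefore
$$\begin{aligned}I^*_\nu(\kappa)-I^*_\nu(0)&=N^{-r}\int\phi(y)\{b(S_{-\kappa}y)-b(y)\}\,dy\\&=-N^{-2r}\Big\{\partial_1\psi_1(\nu/N)\int\phi^2+O(\kappa+N^{-1})\Big\}.\end{aligned}\tag{A.13}$$
The absolute value of (A.13) is at most $CN^{-2r}$ in every cell. It is at least $cN^{-2r}$ in the cells with $|\sin(2\pi\nu_1/N)|\ge1/2$, which form a fixed fraction of all cells.

By (A.11)–(A.13), changing one coordinate of $\omega$ changes $\pi_1$ by at most $CN^{-2r-d}$, uniformly in the template. The two laws of the training sample thus have divergence at most $CnN^{-4r-2d}\le C$.

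Let $\widehat a_\nu=\mathbb E(\widehat\pi_1\rho_\nu\mid\text{training sample})$, where $\rho_\nu$ belongs to the new template. The $\rho_\nu$ are orthonormal and independent of $W_0$. Bessel's inequality and (A.11) give
$$\mathbb E(\widehat\pi_1-\pi_1)^2\ge\sum_\nu\mathbb E\Big\{\widehat a_\nu-\frac{N^{-d}I^*_\nu(\kappa\omega_\nu)}{4KR}\Big\}^2 .$$
By (A.13) and Assouad's lemma, the maximum of the right side over $\omega$ is at least
$$cN^d\cdot N^{-4r-2d}\asymp n^{-\gamma}.$$
This dominates the replacement cost $n^{-2}$, and the proof is complete. ∎

## References

[1] S. Wang and G. Cao. Multiclass classification for multidimensional functional data through deep neural networks. arXiv:2305.13349, 2023.

[2] N. Le Roux, Y. Bengio, P. Lamblin, M. Joliveau and B. Kégl. Learning the 2-D topology of images. *Advances in Neural Information Processing Systems* 20, 2007.

[3] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39, 2011.

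[4] S. Yan and F. Yao. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228, 2026.

[5] S. Wang, Z. Shang, G. Cao and J. S. Liu. Optimal classification for functional data. arXiv:2103.00569, 2021.

[6] Minimax-optimal transformer classification for functional data with a dense-sparse phase transition. arXiv:2612.09337, 2026.

[7] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *International Conference on Machine Learning*, 2004.

[8] Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *International Conference on Learning Representations*, 2021.

[9] C. Giraud, Y. Issartel and N. Verzelen. Localization in 1D non-parametric latent space models from pairwise affinities. *Electronic Journal of Statistics* 17, 2023.

[10] P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference* 8, 2019.

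[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[12] O. Yakir. Recovering the lattice from its random perturbations. *International Mathematics Research Notices*, 2022.

[13] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 2020.

[14] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
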